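# The limits of multiply iterated neural network operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the products $L_{m_r}\cdots L_{m_1}$ of quasi-interpolation neural network operators when the smallest width tends to infinity and the depth $r$ is arbitrary. The activation is the logistic function, the hyperbolic tangent, or any primitive of an even Pólya frequency density. On a compact interval containing no multiple of $1/2$, the strong limits are exactly the totally positive Markov operators. On $[0,1]$ they are exactly those that also commute with $x\mapsto1-x$. Nondecreasing widths suffice. For strictly increasing widths and the activation $\tanh\lambda x$ there is a phase transition at $\lambda=\pi$. Below $\pi$ the limits are exactly the monotone changes of variable, and from $\pi$ on they are all the totally positive Markov operators. On $[0,1]$ both classes are subject to the symmetry and to interpolation at the endpoints.

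**2020 AMS Mathematics Subject Classification:** 41A30, 41A36, 15B48, 47D07, 60J10.

**Keywords and Phrases:** iterated neural network operators, sigmoidal and hyperbolic tangent functions, total positivity, Markov operator, phase transition.

## 1 Introduction

Chen and Cao [7] introduced quasi-interpolation operators activated by the logistic function. Anastassiou [3], [4] obtained rates for normalized logistic and hyperbolic tangent operators, and Costarelli and Spigler [9] treated general sigmoids. Write $L_m$ for the operator with $m$ neurons per unit length, and call $m$ its width. In [5, Theorem 18] Anastassiou proved, for $m_1\le\dots\le m_r$, that
$$\|L_{m_r}\cdots L_{m_1}f-f\|_\infty\le\sum_{j=1}^r\|L_{m_j}f-f\|_\infty. \tag{1}$$
For a fixed depth $r$, the iterate therefore retains the rate of its narrowest layer. Inequality (1) does not tell us what the iterates compute when the depth is unbounded.

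The earlier results on unbounded depth that we know of concern powers of one operator. For Bernstein operators the limits form a one-parameter diffusion semigroup; see [13], [14], and [17] for the general method. For normalized neural network operators with compactly supported kernels and fixed width, Acu and Raşa [1] show that the powers converge to an average of the samples. The deep operators of Costarelli [8] are a different multilayer construction.

We let the widths vary and determine all limits. The derivative $g$ of the activation is assumed to be an even Pólya frequency density. We work either on $[0,1]$, or on a compact window that contains no multiple of $1/2$ and lies in an arbitrary compact interval or in $\mathbb R$.

On such a window the limits are exactly the totally positive Markov operators. On $[0,1]$ they are exactly the symmetric ones (Theorem 18). Each layer is close to the identity and has no adjustable weight, yet the choice of widths alone produces every operator that these evident constraints allow.

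For strictly increasing widths the answer depends on whether $\sum_k g(k+\frac12)$ exceeds $\frac12$ (Theorem 20). If it does, as for both activations of [5], every iterate is close to a change of variable, with a Jackson type estimate independent of the depth (Theorem 19). Otherwise the whole totally positive class is obtained, except that on $[0,1]$ the limits interpolate at the endpoints. For $\tanh\lambda x$ the threshold is $\lambda=\pi$. The results on $[0,1]$ carry over to $[0,1]^N$.

The mechanism is a moiré effect. The first moment of $L_m$ is $\mu(mx)/m$ for a nonzero odd periodic function $\mu$. On the grid of $L_{m+d}$ it equals the slowly varying field $-\mu(dx)/m$. The gaps between successive widths thus act as controls.

Several tools are borrowed. Approximating a map by steering finitely many points with flows is the method of Agrachev and Sarychev [2] and of Li, Lin and Shen [15]. We use the factorization theorem of Whitney [18] and Loewner [16], and prove a symmetric version of it. The threshold $1/2$ comes from the same competition between noise and linear instability as in Friedman's urn [10], and we treat it by Lindeberg's replacement method.

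## 2 Basics

**I)** A matrix or kernel is called *totally positive* if all its minors are nonnegative. Throughout, $g$ is an even Pólya frequency density, that is,
$$\int_{\mathbb R}g(x)e^{-i\omega x}dx=e^{-\gamma\omega^2}\prod_\nu\frac1{1+\tau_\nu^2\omega^2},\qquad \gamma\ge0,\quad 0<\gamma+\sum_\nu\tau_\nu^2<\infty. \tag{2}$$
By Schoenberg's theorem ([6]; see also [11, Chapter 7]), the kernel $g(x-y)$ is totally positive. Put
$$\sigma(x)=\int_{-\infty}^xg,\qquad \Phi(x)=\tfrac12\big(\sigma(x+1)-\sigma(x-1)\big),$$
$$G(x)=\sum_{k\in\mathbb Z}g(x+k),\qquad \kappa=1-G(\tfrac12). \tag{3}$$
By (2), $g$ is the convolution of a Gaussian or Laplace density with a probability measure that has an exponential moment. Hence $g$ is continuous, $0<g(x)\le Ce^{-c|x|}$, and $G$ is Lipschitz.

The main example is $g_\lambda(x)=\lambda/(2\cosh^2\lambda x)$, $\lambda>0$. Its transform is
$$\frac{\pi\omega/2\lambda}{\sinh(\pi\omega/2\lambda)}=\prod_{\nu\ge1}\Big(1+\frac{\omega^2}{4\lambda^2\nu^2}\Big)^{-1},$$
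and $\sigma(x)=\frac12(1+\tanh\lambda x)$. The values $\lambda=\frac12$ and $\lambda=1$ give the logistic and hyperbolic tangent kernels of [5].

**II)** Let $I=[a,b]$ or $I=\mathbb R$, and let $C(I)$ be the space of bounded uniformly continuous functions on $I$. For $m\in\mathbb N$, with $m(b-a)\ge1$ in the compact case, define
$$L_mf(x)=\frac{\sum_{k/m\in I}f(k/m)\,\Phi(mx-k)}{\sum_{k/m\in I}\Phi(mx-k)},\qquad x\in I. \tag{4}$$
For $I=\mathbb R$ the denominator is $1$. An *iterate* is a product $W=L_{m_r}\cdots L_{m_1}$. It is *nondecreasing* if $m_1\le\dots\le m_r$, and *strict* if $m_1<\dots<m_r$.

The weights in (4) are transition probabilities from $x$ to the points $k/m$. Start at $X_{r+1}=x$ and obtain $X_j$ from $X_{j+1}$ by a step of width $m_j$. Then
$$Wf(x)=\mathbb E_xf(X_1). \tag{5}$$
Note that the chain uses $m_r$ first.

We write $\pi_J$ for the nearest point projection onto a closed interval $J$, $\|\cdot\|_J$ for the supremum norm on $J$, and $\omega_1$ for the modulus of continuity. Also $C_hf=f\circ h$.

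**III)** A *Markov operator* is a positive linear operator $T$ with $T1=1$.

**Definition 1** *Functions $f_1,\dots,f_p$ form a positive system if $\det[f_j(x_i)]\ge0$ whenever $x_1<\dots<x_p$. An operator is totally positive if it maps every positive system to a positive system.*

The pair $(1,f)$ is a positive system exactly when $f$ is nondecreasing. So totally positive Markov operators preserve monotonicity.

**Definition 2** *Let $J\subset I$ be a nondegenerate closed interval. An operator $T:C(J)\to C(J)$ is a limit of iterates on $J$ if, for every finite $\mathcal F\subset C(I)$, every $\varepsilon>0$ and every $n$, some iterate $W$ with all widths at least $n$ satisfies*
$$\|Wf-T(f|_J)\|_J\le\varepsilon,\qquad f\in\mathcal F.$$
*The set of limits is $\mathcal L$. Allowing only nondecreasing iterates gives $\mathcal L_\le$, and allowing only strict iterates gives $\mathcal L_<$.*

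For compact $J$ this means that one sequence of iterates, with smallest width tending to infinity, satisfies $W_kf\to T(f|_J)$ uniformly on $J$ for all $f\in C(I)$. To see this, test on $\min(1,\operatorname{dist}(\cdot,J))$ and on $f\circ\pi_J$, with $f$ in a countable dense subset of $C(J)$.

**Notation 3** *We consider two settings.*

**(A)** $I=J=[0,1]$.

**(B)** *$I$ is arbitrary, and $J\subset I$ is compact with $J\cap\frac12\mathbb Z=\emptyset$. The case $J=I$ is allowed.*

*In (B), $\mathcal T=\mathcal T_0$ is the set of totally positive Markov operators on $C(J)$. A map $h:J\to J$ is admissible if it is continuous and nondecreasing.*

*In (A), $\mathcal T$ consists of the totally positive Markov operators that commute with $f\mapsto f(1-\cdot)$. Its subset $\mathcal T_0$ is defined by $Tf(0)=f(0)$ and $Tf(1)=f(1)$ for all $f$. An admissible map must also satisfy $h(0)=0$ and $h(1-x)=1-h(x)$.*

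*In both settings $\mathcal C=\{C_h: h\text{ admissible}\}$.*

The following classical result will be used.

**Theorem 4** ([18], [16]) *Every invertible totally positive matrix is a product of positive diagonal matrices and matrices $\mathrm{Id}+tE_{ik}$ with $t>0$ and $|i-k|=1$. Here $E_{ik}$ is a matrix unit.*

## 3 Preparatory Results

We begin with the evident constraints.

**Lemma 5** *Every iterate and every limit is a totally positive Markov operator. The sets $\mathcal L$, $\mathcal L_\le$, $\mathcal L_<$ are closed under products and under strong limits.*

**Proof.** We have $\Phi(u-k)=\frac12\int g(u-y)\mathbf 1_{[-1,1)}(y-k)\,dy$. The kernel $\mathbf 1_{[-1,1)}(y-k)$ on $\mathbb R\times\mathbb Z$ is a nonnegative bidiagonal matrix with repeated rows, so it is totally positive. By the Cauchy–Binet formula, so are $\Phi(u-k)$ and $L_m$. The property passes to products. It passes to limits because $f\mapsto f\circ\pi_J$ preserves positive systems.

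Let $T,T'$ be limits. Choose $W'$ approximating $T'$ on $\mathcal F$. Then choose $W$ approximating $T$ on $W'\mathcal F$, with all widths larger than those of $W'$. The iterate $WW'$ is of the required kind and approximates $TT'$ on $\mathcal F$. Closedness under strong limits is immediate. ■

In particular, the law of $X_1$ in (5) is stochastically nondecreasing in $x$.

Define
$$\mu(u)=\sum_k(k-u)\Phi(u-k),\qquad v(u)=\sum_k(k-u)^2\Phi(u-k),$$
$$V_d(x)=-\mu(dx),\qquad d\in\mathbb N.$$
Both $\mu$ and $v$ have period $1$. The function $\mu$ is odd, while $v$ is even, positive and Lipschitz. Therefore
$$\mu(mx)=V_d(x),\qquad v(mx)=v(dx)\qquad\text{whenever }(m+d)x\in\mathbb Z. \tag{6}$$

**Lemma 6** *We have $\mu'=G-1$ and $0<\kappa<1$. Moreover,*

*(i) $\mu>0$ on $(0,\frac12)$;*

*(ii) $-\mu'(u)\le\kappa=-\mu'(\frac12)$ for all $u$;*

*(iii) $-u\mu(u)\le\frac\kappa2u^2$ for all $u$.*

**Proof.** Let $\xi$ have density $g$, and let $\xi'$ be independent and uniform on $\{0,1\}$. The integer
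$$K=\lfloor u+\xi\rfloor+\xi' \tag{7}$$
equals $k$ with probability $\Phi(u-k)$. Hence $\mu$ is the convolution of $g$ with the sawtooth $\frac12-(x-\lfloor x\rfloor)$, and $\mu'=G-1$.

Let $\mathcal K$ be the closed cone in $L^2(\mathbb R/\mathbb Z)$ of odd functions that are nonnegative on $(0,\frac12)$. On odd periodic functions, the factors in (2) act as the Dirichlet heat semigroup and Dirichlet resolvents of $(0,\frac12)$. By the maximum principle, each nontrivial factor maps $\mathcal K\setminus\{0\}$ to functions that are strictly positive on $(0,\frac12)$. An infinite product of factors preserves $\mathcal K$ and is injective, since its Fourier multipliers are positive. Applying one nontrivial factor last, we obtain (i).

Next apply this to $-\psi'$, where $\psi$ runs through a smooth even periodic approximate identity that is nonincreasing on $[0,\frac12]$. It follows that $G$ is nonincreasing on $[0,\frac12]$. Since $G$ is even, positive, nonconstant and of mean $1$, we get (ii) and $0<\kappa<1$.

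For (iii), let $u\ge0$. On $[0,\frac12]$ we have $-\mu\le0$. On $[\frac12,1]$ we have $-\mu(u)\le\kappa(u-\frac12)\le\kappa u/2$. For $u\ge1$, periodicity gives $-\mu(u)\le\kappa/2\le\kappa u/2$. ■

The number $\kappa$ will be compared with $\frac12$.

**Proposition 7** *For $g=g_\lambda$ we have $\kappa<\frac12$ if and only if $\lambda<\pi$.*

**Proof.** Put $F(u)=u/\sinh u$ and $s=\pi^2/\lambda$. Poisson summation gives
$$\kappa=2\sum_{l\ge1}(-1)^{l+1}F(ls).$$
The residues of $z/(\sin\pi z\,\sinh\pi z)$ have sum zero. This yields the classical identity $\sum_{l\ge1}(-1)^{l+1}l/\sinh\pi l=1/(4\pi)$. So $\kappa=\frac12$ at $\lambda=\pi$.

For $\lambda\ge\pi$, each term of $G(\frac12)=\sum_{k\ge0}\lambda/\cosh^2(\lambda(k+\frac12))$ decreases in $\lambda$. Thus $\kappa\ge\frac12$ there.

For $u\ge\pi$, the function $-uF'(u)=u(u\coth u-1)/\sinh u$ is positive. It is decreasing, because its logarithmic derivative is at most $\frac1u+\frac1{u-1}-1<0$. Hence for $s\ge\pi$ the alternating series for $-s\,d\kappa/ds$ has a positive sum. Thus $\kappa<\frac12$ for $\lambda<\pi$. ■

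We now estimate one step of the chain.

**Lemma 8** *Let $X$ be the result of a step of width $m$ from $x\in I$. Put $\Delta=m(X-x)$ and $\rho=m\operatorname{dist}(x,\partial I)$, with $\rho=\infty$ for $I=\mathbb R$. Then*
$$\mathbb E|\Delta|^3\le C,\qquad |\mathbb E\Delta-\mu(mx)|+|\mathbb E\Delta^2-v(mx)|\le Ce^{-c\rho}. \tag{8}$$
*If $(m+d)x\in\mathbb Z$, $y\in I$ and $y'=\pi_I(y+V_d(y)/m)$, then*
$$\mathbb E(X-y')^2\le\Big(1+\frac{2\kappa d}m\Big)(x-y)^2+\frac C{m^2}. \tag{9}$$
*If also $dy\in\mathbb Z$, then $y'=y$ and $2\kappa$ may be replaced by $\kappa$. The constants depend only on $g$ and $I$.*

**Proof.** The variable $mX$ is the integer (7), with $u=mx$, conditioned on $K/m\in I$. This event has probability at least $\min_{[-1,1]}\Phi>0$, and outside it $|K-mx|>\rho$. The exponential decay of $\Phi$ gives (8).

We claim that
$$(x-y)\big(\mathbb E\Delta-\mu(mx)\big)\le C/m. \tag{10}$$
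Only compact $I$ matters, and by symmetry we take $x\le(a+b)/2$. Conditioning on $K\ge ma$ raises the mean by an amount in $[0,Ce^{-c\rho}]$. Further conditioning on $K\le mb$ changes it by $O(e^{-cm})$. Since $x-y\le\rho/m$, (10) follows.

The projection $\pi_I$ is a contraction and fixes $X$. So (6), (8) and (10) give
$$\mathbb E(X-y')^2\le(x-y)^2+\frac2m(x-y)\big(V_d(x)-V_d(y)\big)+\frac C{m^2}.$$
Now use Lemma 6(ii), or Lemma 6(iii) when $dy\in\mathbb Z$. ■

This yields two bounds that do not depend on the depth.

**Proposition 9** *Let $m_1<\dots<m_r$.*

*(i) If $\kappa<\frac12$, then $\operatorname{Var}_xX_1\le C/m_1$ for all $x\in I$.*

*(ii) For any $\kappa$, if $x\in I$ and $(m_{j+1}-m_j)x\in\mathbb Z$ for all $j<r$, then $\mathbb E_x(X_1-x)^2\le C/m_1$.*

*Here $C$ depends only on $g$ and $I$.*

**Proof.** Let $\alpha=2\kappa$ in (i) and $\alpha=\kappa$ in (ii). Choose $\beta\in(\alpha,1)$, and then $\eta>0$ such that $1+\alpha t\le(1+t)^\beta$ on $[0,\eta]$.

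Put $d_j=m_{j+1}-m_j$ and $y_r=x$. If $d_j\le\eta m_j$, let $y_j=\pi_I(y_{j+1}+V_{d_j}(y_{j+1})/m_j)$. Otherwise let $y_j=y_{j+1}$. In (ii), all $y_j$ equal $x$. The numbers $e_j=\mathbb E(X_j-y_j)^2$ satisfy
$$e_r\le Cm_r^{-2},\qquad e_j\le(m_{j+1}/m_j)^\beta e_{j+1}+Cm_j^{-2}.$$
For $d_j\le\eta m_j$ this is Lemma 8. For $d_j>\eta m_j$ it follows from (8) and the inequality $(s+t)^2\le(1+\eta)^\beta s^2+Ct^2$. As the widths are distinct,
$$m_1^\beta e_1\le C\sum_jm_j^{\beta-2}\le Cm_1^{\beta-1}.\qquad■$$

Let $\varphi^d_t$ be the flow of $\dot y=V_d(y)$ on $\mathbb R$, and put $h^d_t=\pi_I\circ\varphi^d_t$ on $I$. This is the flow stopped at $\partial I$. Let $\mathcal H$ be the set of finite compositions of the maps $h_t^d$, with $d\in\mathbb N$ and $t\ge0$. Its members are continuous and nondecreasing.

**Proposition 10** *Fix $d$ and let $m_j=n+(j-1)d$. If $n\to\infty$ and $\sum_{j<r}1/m_j\to t<\infty$, then*
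$$L_{m_r}\cdots L_{m_1}f\to f\circ h^d_t$$
*uniformly on $I$, for every $f\in C(I)$. Hence $C_h$ is a limit of strict iterates on $I$ for every $h\in\mathcal H$.*

**Proof.** Put $y_r=x$ and $y_j=\pi_I(y_{j+1}+V_d(y_{j+1})/m_j)$. By (9),
$$\mathbb E_x(X_1-y_1)^2\le C\exp\Big(2\kappa d\sum_{j<r}m_j^{-1}\Big)\sum_{j\le r} m_j^{-2}\to0.$$
For large $n$, the maps $y\mapsto y+V_d(y)/m_j$ are increasing and fix the zeros of $V_d$. So $V_d$ keeps its sign along each unprojected Euler orbit, and the projected orbit is the projection of the unprojected one. Since $V_d$ is bounded and Lipschitz, $y_1\to h^d_t(x)$ uniformly in $x$. The last assertion follows from Lemma 5. ■

These flows run only forward in time. The next lemma shows that they can still push most configurations of points in every direction.

**Lemma 11** *Let $x_1,\dots,x_p$ be distinct points in one component of $\mathbb R\setminus\frac12\mathbb Z$. Suppose that $1,x_1,\dots,x_p$ span a space of dimension at least $p$ over $\mathbb Q$. Then for every $c\in\mathbb R^p\setminus\{0\}$ there is $d\in\mathbb N$ with $\sum_ic_iV_d(x_i)>0$.*

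**Proof.** Suppose that $\sum c_i\mu(dx_i)\ge0$ for all $d\ge1$. Choose integers $n_k\to\infty$ with $n_kx_i\to0$ modulo $1$ for all $i$. Replace $d$ by $n_k-d$ and use that $\mu$ is odd. We obtain
$$\sum_ic_i\mu(dx_i)=0,\qquad d\ge1. \tag{11}$$
If $1,x_1,\dots,x_p$ are rationally independent, Kronecker's theorem gives $\sum c_i\mu(u_i)=0$ for all $u\in\mathbb R^p$. So $c=0$.

Otherwise, relabel so that $1,x_1,\dots,x_{p-1}$ are independent and $x_p=r_0+\sum_{i<p}r_ix_i$. Let $q$ be a common denominator of the rationals $r_i$. Take $d=ql+e$ in (11), with $e\in\{0,1\}$ fixed. The vectors $(dx_i)_{i<p}$ are dense modulo $q$, so
$$\sum_{i<p}c_i\mu(u_i)+c_p\,\mu\Big(er_0+\sum_{i<p}r_iu_i\Big)=0,\qquad u\in\mathbb R^{p-1},\ e=0,1. \tag{12}$$
If $c_p=0$, then $c=0$. Assume $c_p\ne0$.

From $e=0$ we get $c_i\mu(u)=-c_p\mu(r_iu)$ for $1\le i<p$. The zero set of $\mu$ is $\frac12\mathbb Z$, so $r_i\in\{0,1,-1\}$. Two nonzero $r_i$ would make $\mu$ additive, which is impossible for a bounded nonzero function.

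If $r_1,\dots,r_{p-1}$ all vanish, then $e=1$ gives $\mu(x_p)=0$, which is false. If exactly one $r_i$ is nonzero, comparison of $e=0$ and $e=1$ shows that $\mu(r_0+\cdot)=\mu$. By Lemma 6(i), $r_0\in\mathbb Z$, and so $x_p\equiv\pm x_i$ modulo $1$. This cannot hold for distinct points of one component. ■

**Proposition 12** *In both settings, $\mathcal C\subset\mathcal L_<$.*

**Proof.** By Proposition 10 it suffices to approximate each admissible $h$, uniformly on $J$, by members of $\mathcal H$.

*Step 1.* Let $J_0\subset I$ be an open interval disjoint from $\frac12\mathbb Z$, and let $\Omega$ be the convex set of strictly increasing $p$-tuples in $J_0$. Fix $x\in\Omega$ with $1,x_1,\dots,x_p$ rationally independent. Let $R$ be the closure of its orbit under $\mathcal H$, acting coordinatewise. We show that $R\supset\Omega$.

Let $\Omega_0\subset\Omega$ be the set where the conclusion of Lemma 11 holds. It is open, by compactness of the unit sphere. Its complement in $\Omega$ lies in countably many rational affine subspaces of codimension two, none of which contains $x$. Hence the segment from $x$ to almost every point of $\Omega$ lies in $\Omega_0$. As $R$ is closed and contains $x$, it is enough to prove that $R\cap\Omega_0$ is open.

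Suppose that $z\notin R$ is sufficiently close to a point of $R\cap\Omega_0$. Then a point $y\in R$ nearest to $z$ lies in $\Omega_0$. Choose $d$ with $\sum(z_i-y_i)V_d(y_i)>0$. For small $t>0$, the point $(h^d_t(y_i))_i$ belongs to $R$ and is closer to $z$. This is a contradiction.

*Step 2.* Let $J_1\subset J_0$ be a compact interval. Every continuous nondecreasing map $J_1\to\overline{J_0}$ is a uniform limit of members of $\mathcal H$. Indeed, extend the map by constants, and apply Step 1 to a fine net with $x_1<\min J_1$ and $x_p>\max J_1$. Monotonicity controls the error between the net points.

*Step 3.* In (A), take $J_0=(0,\frac12)$ and $J_1=[\varepsilon,\frac12-\varepsilon]$. Both $h$ and the members of $\mathcal H$ are monotone, fix $0$ and $\frac12$, and commute with $x\mapsto1-x$. Letting $\varepsilon\to0$ proves the claim.

In (B), let $J_0$ be the intersection of the interior of $I$ with the component of $\mathbb R\setminus\frac12\mathbb Z$ containing $J$. An endpoint of $J$ lies outside $J_0$ only if it is an endpoint of $I$. By Lemma 11 with $p=1$, some $V_d$ points inward there. Composing at most two short flows, we get $h_0\in\mathcal H$, arbitrarily close to the identity, with $h_0(J)\subset J_0$. Apply Step 2 to $h\circ\pi_J$ on $h_0(J)$, and compose with $h_0$. ■

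To go beyond changes of variable we need randomness that survives in the limit. Repeated widths provide it, through a diffusion limit of standard type.

Let $H_t$ be the semigroup generated by $\frac12v(0)\,d^2/dx^2$ on $I$, with Neumann boundary conditions if $I$ is compact. It is strongly continuous on $C(I)$, and for $t>0$ it has a bounded kernel.

**Lemma 13** *If $n\to\infty$ and $r/n^2\to t\in[0,\infty)$, then $L_n^rf\to H_tf$ uniformly for every $f\in C(I)$.*

**Proof.** On $\mathbb R$ this is the central limit theorem. On $[a,b]$ it suffices to treat $f(x)=\cos\omega(x-a)$ with $\omega\in\frac\pi{b-a}\mathbb Z$. We may work on the grid $I\cap\frac1n\mathbb Z$, which the chain enters after one step. There $\mu(nx)=0$, $v(nx)=v(0)$ and $f'(x)=O(\rho/n)$. Taylor's formula and (8) give
$$L_nf=\Big(1-\frac{v(0)\omega^2}{2n^2}\Big)f+O\big(n^{-3}+n^{-2}e^{-c\rho}\big),$$
with a smaller $c$. It remains to show that $\sum_{j<r}L_n^je^{-c\rho}=o(n^2)$ uniformly.

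Let $\psi(x)=(x-a)(b-x)$, and fix $M\in\mathbb N$. A grid point in the left half of $I$ has $l$ grid points to its left and $l'\ge l$ to its right. Thus $\mathbb E\Delta\ge\sum_{l<k\le l'}k\Phi(k)\ge0$. The right half is symmetric. For large $n$ it follows that
$$L_n\psi-\psi=\frac{\psi'\,\mathbb E\Delta}n-\frac{\mathbb E\Delta^2}{n^2}\ge\frac{c_M}n\mathbf 1_{\{\rho\le M\}}-\frac C{n^2},\qquad c_M>0.$$
Apply $L_n^j$ and sum over $j<r$. Since $r=O(n^2)$, we get $\sum_{j<r}L_n^j\mathbf 1_{\{\rho\le M\}}\le C_Mn$. The sum in question is therefore at most $C_Mn+re^{-cM}$, and $M$ is arbitrary. ■

**Notation 14** *In setting (A) or (B), fix an odd $d$ so large that $J\cap\frac1d\mathbb Z$ has at least four points. Denote these nodes by $x_0<\dots<x_{p+1}$, and put $z_i=(x_i+x_{i+1})/2$. In (A), $p=d-1$ is even. The nodes are attracting zeros of $V_d$, and the $z_i$ are repelling zeros.*

*Let $P_d$ be piecewise linear interpolation at the nodes, extended by constants to the rest of $J$.*

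*An iterate is $(\varepsilon,\delta)$-splitting if, for all $x\in I$ and all $i$,*
$$\mathbb P_x(|X_1-z_i|\le\delta)\le\varepsilon,\qquad \mathbb P_{x_i}\Big(|X_1-x_i|>\frac1{4d}\Big)\le\varepsilon. \tag{13}$$

**Proposition 15** *For every $\varepsilon>0$ there is $\delta>0$ such that nondecreasing $(\varepsilon,\delta)$-splitting iterates exist with arbitrarily large smallest width. If $\kappa\ge\frac12$, they can be chosen strict.*

**Proof.** For the first assertion use Lemma 13, with continuous majorants of the indicators in (13). Choose $t>0$ small for the second inequality. Then choose $\delta$ small for the first, using that $H_t$ has a bounded kernel.

Now let $\kappa\ge\frac12$, and take $m_j=n+(j-1)d$. By Proposition 9(ii), the second inequality in (13) holds for large $n$, whatever $r$ is. We prove the first.

*Step 1: normalization.* Fix $z=z_i$ and put $Y_j=X_j-z$. Choose $S\ge1$ and $M>2$ with
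$$4/\sqrt{2\pi S}\le\varepsilon/2,\qquad (S+1)/(M-2)^2\le\varepsilon/2.$$
Below, $\delta\le1$ and $n\delta$ is large. Constants may depend on $d,S,M$, but not on $n$ or $\delta$. Define
$$\Lambda_1=1,\qquad \Lambda_{j+1}=\Big(1+\frac{\kappa d}{m_j}\Big)\Lambda_j,\qquad \beta_j=\frac{\Lambda_j}{\delta m_j},\qquad s_j=v(\tfrac12)\sum_{l<j}\beta_l^2.$$
Since $(1+t)^\kappa\le1+\kappa t\le1+t$ for $t\ge0$, we have $(m_j/n)^\kappa\le\Lambda_j\le m_j/n$. Hence $\beta_j\le1/(n\delta)$. Also $s_j\to\infty$, and this is where $\kappa\ge\frac12$ is used. Let $r$ be the first index with $s_r\ge S$. Then $s_r\le S+1$, and $r$ does not depend on $i$.

Put $Z_j=\Lambda_jY_j/\delta$ and $\theta=\Lambda_r(x-z)/\delta$. Assume for now that $|\theta|\le M$. By (8), $\mathbb E(Z_r-\theta)^2\le C\beta_r^2$. By (9) with $y=y'=z$, we have $\mathbb EZ_j^2\le\mathbb EZ_{j+1}^2+C\beta_j^2$. Consequently
$$\mathbb EY_j^2\le C\delta^2/\Lambda_j^2,\qquad j\le r. \tag{14}$$

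*Step 2: Gaussian approximation.* For $j<r$ we have $Z_j-Z_{j+1}=\beta_j\zeta_j$, where
$$\zeta_j=\Delta_j-\kappa dY_{j+1},\qquad \Delta_j=m_j(X_j-X_{j+1}).$$
By Lemma 6, $V_d(z+y)=\kappa dy+O(y^2)$. Also $\operatorname{dist}(z,\partial I)\ge1/(2d)$. Writing $Y=Y_{j+1}$, we get from (6) and (8)
$$|\mathbb E(\zeta_j\mid Y)|\le C(Y^2+e^{-cm_j}),$$
$$|\mathbb E(\zeta_j^2\mid Y)-v(\tfrac12)|\le C(|Y|+Y^2+e^{-cm_j}).$$

Let $F$ be bounded with four bounded derivatives. Put $u(s,y)=\mathbb EF(y+\sqrt s\,\mathcal N)$, with $\mathcal N$ standard normal, so that $u_s=\frac12u_{yy}$. Expand $u(s_j,Z_j)$ and $u(s_{j+1},Z_{j+1})$ about $(s_j,Z_{j+1})$. The remainder after the second order in space is at most
$$C\min\big(|\beta_j\zeta_j|^3,|\beta_j\zeta_j|^2\big)\le C\big(\beta_j^3|\Delta_j|^3+\beta_j^2Y^2\big).$$
The remainder after the first order in time is $O(\beta_j^4)$. The terms $\frac12v(\frac12)\beta_j^2u_{yy}$ cancel. With (14) we obtain
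$$|\mathbb Eu(s_j,Z_j)-\mathbb Eu(s_{j+1},Z_{j+1})|\le\frac{C\delta}{m_j\Lambda_{j+1}}+\frac{Ce^{-cm_j}}{n\delta}+C\beta_j^2\Big(\delta+\frac1{n\delta}\Big).$$
Now $\kappa d/(m_j\Lambda_{j+1})=\Lambda_j^{-1}-\Lambda_{j+1}^{-1}$ and $\sum_{j<r}\beta_j^2\le C$. Summation gives
$$|\mathbb E_xF(Y_1/\delta)-u(s_r,\theta)|\le C_F\Big(\delta+\frac1{n\delta}\Big),\qquad|\theta|\le M. \tag{15}$$

*Step 3: conclusion.* Take smooth functions with
$$\mathbf 1_{[-1,1]}\le F_0\le\mathbf 1_{[-2,2]},\qquad \mathbf 1_{(-\infty,1]}\le F_1\le\mathbf 1_{(-\infty,2]}.$$
Choose $\delta<1/(2dM)$ so small that, for all large $n$, the right side of (15) is at most $\varepsilon/2$ for $F_0$, $F_1$ and $F_1(-\cdot)$.

Using $F_0$, we get $\mathbb P_x(|Y_1|\le\delta)\le\varepsilon$ when $|\theta|\le M$. The starting point with $\theta=M$ lies in $I$, and there $F_1$ gives $\mathbb P_x(Y_1\le\delta)\le\varepsilon$. By stochastic monotonicity this persists for $\theta\ge M$. The case $\theta\le-M$ is symmetric. ■

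Splitting iterates can be straightened into an interpolation operator.

**Proposition 16** *We have $P_d\in\mathcal L_\le$. If $\kappa\ge\frac12$, then $P_d\in\mathcal L_<$.*

**Proof.** Fix $\varepsilon\in(0,1)$ and $n$, and take $\delta$ from Proposition 15. Put
$$N_i(y)=\min(1,|y-x_i|),\qquad D_i=\min(N_i,N_{i+1}).$$
As $t\to\infty$, $h_t^d\to x_i$ uniformly on compact subsets of $\{y\in I:|y-x_i|<\frac1{2d}\}$. By Proposition 10 there is a strict iterate $W'$, with widths at least $n$, such that for $y\in I$:

- $W'N_i(y)\le\varepsilon$ if $|y-x_i|\le\frac1{4d}$;
- $W'D_i(y)\le\varepsilon$ if $x_i-\frac1{4d}\le y\le x_{i+1}+\frac1{4d}$ and $|y-z_i|\ge\delta$.

Let $W$ be $(\varepsilon,\delta)$-splitting, of the required kind, with widths larger than those of $W'$. Put $U=WW'$. By (13) and stochastic monotonicity,
$$UN_i(x_i)\le2\varepsilon,\qquad UD_i\le4\varepsilon\ \text{ on }[x_i,x_{i+1}].$$
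The function $w=U\pi_J$ is continuous and nondecreasing, and $w(x_i)=x_i+O(\varepsilon)$.

Let $f\in C(I)$ be Lipschitz, and let $\ell_i$ be the affine function agreeing with $f$ at $x_i$ and $x_{i+1}$. Then $|f-\ell_i\circ\pi_J|\le CD_i$ on $I$. Hence
$$Uf=\ell_i\circ w+O(\varepsilon)\qquad\text{on }[x_i,x_{i+1}], \tag{16}$$
with constants depending only on $f$, $d$ and $J$.

The function $\tilde w(x)=w(x)+\varepsilon x$ is strictly increasing. So there is a unique increasing homeomorphism $h$ of $[x_0,x_{p+1}]$ that fixes the nodes and makes $\tilde w\circ h$ affine between them. Extend $h$ by constants to $J$. It is admissible: in (A), its symmetry follows from $\tilde w(1-x)=1+\varepsilon-\tilde w(x)$ and uniqueness.

We have $w(h(x))=x+O(\varepsilon)$ on $[x_0,x_{p+1}]$. So (16) gives $\|(Uf)\circ h-P_df\|_J=O(\varepsilon)$. Neither $U$ nor $h$ depends on $f$. By Proposition 12, for finitely many $f$ we may replace $C_h$ by a strict iterate with widths larger than those of $U$. Since Lipschitz functions are dense in $C(I)$, the claim follows. ■

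The last ingredient concerns matrices. Let $\mathcal M$ be the set of totally positive $p\times p$ matrices with row sums $1$. In (A) we also require $A_{ik}=A_{i^*k^*}$, where $i^*=p+1-i$.

An *elementary* matrix is obtained from the identity by replacing a row $e_i$ with $(1-s)e_i+se_k$, where $|i-k|=1$ and $0<s<\frac12$. In (A) we replace at the same time $e_{i^*}$ with $(1-s)e_{i^*}+se_{k^*}$. Elementary matrices belong to $\mathcal M$ and have determinant in $(0,1)$.

**Lemma 17** *The products of elementary matrices are dense in $\mathcal M$.*

**Proof.** We treat (A). For (B), omit every mirrored operation. Let $\mathcal E$ be the closure of the set of products, including the identity.

*Step 1: invertible matrices are dense in $\mathcal M$.* Let $A$ be totally positive and mirror symmetric, of rank $q$ with $1\le q<p$. The matrix $\Gamma=[\varepsilon^{(i-k)^2}]$, $0<\varepsilon<1$, has all minors positive and tends to $\mathrm{Id}$ as $\varepsilon\to0$. By Cauchy–Binet, all minors of order $q$ of $\Gamma A\Gamma$ are positive.

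Add $\varepsilon$ to its $(1,1)$ entry and then to its $(p,p)$ entry. No minor decreases, the leading minor of order $q+1$ becomes positive, and the result is mirror symmetric. Repeat until the rank is $p$, and then normalize the rows.

*Step 2: every invertible $A\in\mathcal M$ lies in $\mathcal E$.* By compactness, among the factorizations $A=EB$ with $E\in\mathcal E$ and $B\in\mathcal M$, there is one with $\det B$ maximal. Then $\det B\ge\det A>0$.

Suppose $B\ne\mathrm{Id}$. Then $B$ is not diagonal. In Theorem 4 the diagonal factors can be moved to the right. So $(\mathrm{Id}-tE_{ik})B$ is totally positive for some $t>0$ and $|i-k|=1$. By symmetry, so is $(\mathrm{Id}-tE_{i^*k^*})B$. Take $0<s<\frac12\min(t,1)$. We claim that
$$B'=(\mathrm{Id}-sE_{ik}-sE_{i^*k^*})B$$
is totally positive.

If $k\ne i^*$, the pairs $\{i,k\}$ and $\{i^*,k^*\}$ are disjoint, because $p$ is even. A minor of $B'$ then has the form
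$$D-sD_1-sD_2+s^2D_{12}.$$
Here $D$ is the corresponding minor of $B$, and each of $D_1,D_2,D_{12}$ is a minor of $B$ or zero. We know that $D\ge tD_1$ and $D\ge tD_2$, so the expression is nonnegative.

If $k=i^*$, a minor containing both altered rows is multiplied by $1-s^2$. A minor containing just one has the form $D-sD_1\ge0$. This proves the claim.

Divide the two altered rows of $B'$ by $1-s$ to obtain $B''\in\mathcal M$. Then $B=E'B''$ with $E'$ elementary. Its parameter is $s$ in the first case and $s/(1+s)$ in the second. Thus $\det B''>\det B$, a contradiction. Hence $B=\mathrm{Id}$. ■

## 4 Main Results

Our first theorem describes all limits.

**Theorem 18** *Let $g$ satisfy (2). In both settings (A) and (B),*
$$\mathcal L=\mathcal L_\le=\mathcal T.$$
*Thus, on a compact window containing no multiple of $\frac12$, the limits of iterates are exactly the totally positive Markov operators. On $[0,1]$ they are exactly those that commute with the reflection. Every limit is attained with $m_1\le\dots\le m_r$.*

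**Proof.** Lemma 5 gives $\mathcal L_\le\subset\mathcal L\subset\mathcal T$, since in (A) every $L_m$ commutes with the reflection.

For the converse, we first prove the following.

*Claim. A strongly closed semigroup $\mathcal S$ of Markov operators that contains $\mathcal C$, and $P_d$ for all large odd $d$, contains $\mathcal T_0$.*

For $A\in\mathcal M$, let $T_Af$ be the function in the range of $P_d$ with the values
$$T_Af(x_0)=f(x_0),\qquad T_Af(x_{p+1})=f(x_{p+1}),$$
$$T_Af(x_i)=\sum_{k=1}^pA_{ik}f(x_k),\qquad1\le i\le p.$$
Then $T_{\mathrm{Id}}=P_d$ and $T_AT_B=T_{AB}$. If $E$ is elementary, the map $h=T_E(\mathrm{id})$ is admissible, because it moves each node by less than $1/(2d)$. Moreover $T_E=P_dC_hP_d$. By Lemma 17, $T_A\in\mathcal S$ for all $A\in\mathcal M$.

Let $T\in\mathcal T$. Let $\chi_1,\dots,\chi_p$ be the piecewise linear hat functions of the nodes $x_1,\dots,x_p$, extended by constants outside $[x_1,x_p]$. They sum to $1$. The kernel $\chi_k(x)$ is totally positive, as for all B-splines [11, Chapter 10], so every ordered subfamily is a positive system. Therefore the matrix $A=A(d)$ with entries
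$$A_{ik}=(T\chi_k)(x_i)$$
belongs to $\mathcal M$. Since $\|\sum_kf(x_k)\chi_k-f\|_J\le\omega_1(f,2/d)$, we have
$$\|T_{A(d)}f-Tf\|_{[x_1,x_p]}\le\omega_1(f,2/d)+\omega_1(Tf,1/d). \tag{17}$$

In (B), let $h=\pi_{[x_1,x_p]}$. By (17), $C_hT_{A(d)}\to T$ strongly as $d\to\infty$. In (A), if $T\in\mathcal T_0$, then $T_{A(d)}f$ and $Tf$ agree at $0$ and $1$. So (17) gives $T_{A(d)}\to T$ strongly. This proves the Claim.

By Lemma 5 and Propositions 12 and 16, the Claim applies to $\mathcal S=\mathcal L_\le$. This settles (B).

In (A), let $T\in\mathcal T$ be arbitrary. By (17) and boundedness, $T_{A(d)}f\to Tf$ in $L^1[0,1]$. For $t>0$ the kernel of $H_t$ is bounded, so $H_tT_{A(d)}f\to H_tTf$ uniformly. Lemma 13 gives $H_t\in\mathcal L_\le$, and hence $H_tT\in\mathcal L_\le$. Now let $t\to0$. ■

For strictly increasing widths, the dependence on the depth in (1) disappears once a change of variable is allowed.

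**Theorem 19** *Let $g$ satisfy (2) with $\kappa<\frac12$, and let $I$ be any compact interval or $\mathbb R$. For a strict iterate $W=L_{m_r}\cdots L_{m_1}$ put $h_W(x)=\mathbb E_xX_1$. Then $h_W:I\to I$ is continuous and nondecreasing, and*
$$\|Wf-f\circ h_W\|_I\le C\,\omega_1\Big(f,\frac1{\sqrt{m_1}}\Big),\qquad f\in C(I), \tag{18}$$
*where $C$ depends only on $g$ and $I$.*

**Proof.** Continuity is clear from (4), and monotonicity follows from Lemma 5. We have
$$|f(X_1)-f(h_W(x))|\le\big(1+\sqrt{m_1}\,|X_1-h_W(x)|\big)\,\omega_1(f,m_1^{-1/2}).$$
Take expectations and use Proposition 9(i). ■

We come to the phase transition.

**Theorem 20** *Let $g$ satisfy (2). In both settings (A) and (B),*
$$\mathcal L_<=\begin{cases}\mathcal C,&\text{if }\sum_kg(k+\frac12)>\frac12,\\[2pt] \mathcal T_0,&\text{if }\sum_kg(k+\frac12)\le\frac12.\end{cases}$$
*For the activation $\tanh\lambda x$, the first case is $\lambda<\pi$ and the second is $\lambda\ge\pi$. In the second case (18) fails on every $I$, for every constant $C$.*

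**Proof.** Proposition 12 and Theorem 18 give $\mathcal C\subset\mathcal L_<\subset\mathcal T$. In (A), Proposition 9(ii) applies to $x=0$ and $x=1$ for every strict iterate. So $\mathcal L_<\subset\mathcal T_0$ in both settings.

Suppose that (18) holds, as it does when $\kappa<\frac12$. Let strict iterates $W_k$ converge to $T\in\mathcal L_<$. The map $h=T(\mathrm{id})$ is admissible. Applying (18) to $\pi_J$ shows that $\pi_J\circ h_{W_k}\to h$ on $J$. Applying it to $f\circ\pi_J$ then gives $Tf=f\circ h$ for every $f\in C(J)$. Hence $\mathcal L_<=\mathcal C$.

If $\kappa\ge\frac12$, Proposition 16 allows us to apply the Claim to $\mathcal S=\mathcal L_<$. So $\mathcal L_<=\mathcal T_0$. Every $I$ contains a window as in (B), and $P_d\notin\mathcal C$. By the preceding paragraph, (18) cannot hold.

The statement about $\lambda$ is Proposition 7. ■

The multivariate operators of [5] on $[0,1]^N$ are the tensor powers $L_m^{\otimes N}$.

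**Corollary 21** *On $C([0,1]^N)$, the strong limits of the multivariate iterates with smallest width tending to infinity are exactly the operators $T^{\otimes N}$ with $T\in\mathcal T$, as in (A). Nondecreasing widths suffice. For strictly increasing widths, $T$ ranges over the class given in Theorem 20.*

**Proof.** If $W_k\to T$ strongly, then $W_k^{\otimes N}\to T^{\otimes N}$ on products of univariate functions, whose span is dense. Conversely, if $W_k^{\otimes N}$ converges strongly, testing on functions of the first variable shows that $W_k$ does. ■

We also obtain a universal approximation theorem in which only the widths and one scalar are chosen.

**Corollary 22** *Let $I=[a,b]$ contain no multiple of $\frac12$.*

*(i) The uniform closure of $\{W(\mathrm{id}):W\text{ strict}\}$ is the set of all continuous nondecreasing maps $I\to I$.*

*(ii) Let $f\in C(I)$. The set $\{c\,Wf: c>0,\ W\text{ nondecreasing}\}$ is dense in $C(I)$ if and only if $f$ has infinitely many sign changes.*

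**Proof.** Part (i) follows from Lemma 5 and Proposition 12.

For (ii), recall that totally positive kernels do not increase the number of sign changes [11, Chapter 5]; for the corresponding property of diffusions see [12]. The functions with at most $q$ sign changes form a proper closed subset of $C(I)$. So the condition is necessary.

Conversely, let $F\in C(I)$ and fix a large odd $d$. Choose disjoint intervals $J_0<\dots<J_{p+1}$ on each of which $f$ takes both signs. For large $c$ there are $y_i\in J_i$ with $cf(y_i)=F(x_i)$. Take an admissible $h$ with $h(x_i)=y_i$. Then $c\,P_dC_hf=P_dF$, and $P_dC_h\in\mathcal L_\le$. Finally, $P_dF\to F$ as $d\to\infty$. ■

**Example 23** Let $I=[0,1]$. By Lemma 13, $L_n^{n+1}f\to f$. If instead one neuron is added in each cycle, Proposition 10 gives
$$L_{2n}L_{2n-1}\cdots L_nf\to f\circ h^1_{\log2}.$$
The map $h^1_{\log2}$ moves every point of $(0,\frac12)$ strictly to the left. For $f=\mathrm{id}$, each of the $n+1$ terms on the right of (1) is $O(1/n)$, while the left side has a positive limit. So the linear growth in $r$ allowed by (1) does occur.

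**Remark 24** For the two classical activations the drift is small: $\kappa\approx2.0\cdot10^{-3}$ for $\tanh x$, and $\kappa\approx2.1\cdot10^{-7}$ for the logistic function. The iterates constructed above are therefore very deep, and we give no bound on their depth. On $\mathbb R$, and on intervals other than $[0,1]$ that meet $\frac12\mathbb Z$, Theorems 18 and 20 describe the limits on each window as in (B). They do not describe the limits on the whole interval.
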